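# Strict Minimizers of Finite Order for Star-Shaped Preference Mappings: A Planar Sard Theorem and Sharp Dimension Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the size of the set of nonsatiated strict local minimizers of order $m$ when preferences are irreflexive and star-shaped and the decision space is separable. For two criteria and an objective with an isolated Hölder calmness property, the optimal values of all finite orders form a Lebesgue null set. The feasible set is arbitrary, and the preferences need not be measurable. The proof rests on a density theorem: at almost every one of its points, a measurable planar set enters every straight power cusp, in every direction. The conclusion extends to $d$ criteria under a dimension or Hölder condition on the preferences. It fails if the growth $t^m$ is replaced by $\exp(-\log^5(1/t))$. For $d$ criteria and preferences with a Lipschitz selection, we also show that the minimizers have Hausdorff dimension at most $m(d-\frac12)$. This bound is sharp, and it drops to $m(d-1)$ for transitive, nowhere satiated preferences.

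**Keywords** Set-valued optimization · Strict minimizers · Preference mappings · Nikodym sets · Hausdorff dimension

**Mathematics Subject Classification (2010)** 49J53 · 28A78 · 42B25 · 91B15

## 1 Introduction

Much of equilibrium theory survives when utility functions are replaced by irreflexive preference mappings [9], and so do necessary optimality conditions [1]. Michalak and Studniarski [13] obtained such conditions for strict local minimizers of any order $m$, assuming only that the preference mapping is star-shaped. They applied the case $m=1$ to welfare economics and asked whether strictness of order one can be dispensed with.

Behind this question lies a more basic one: is optimality still an exceptional property in this generality? The two extreme cases are classical.

- For a Lipschitz objective, a minimizer of order one leaves an open cone free of nearby feasible values. The same happens if the preferred set has an interior point. By the contingent theorem [16, Chap. IX], such values lie on countably many Lipschitz hypersurfaces.
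- Without strictness, and with preferred sets that have empty interior, all control is lost. Nikodym [14] constructed a subset of the square of full measure, each point of which lies on a line missing the rest of the set. For suitable star-shaped preferences, every point of this set is optimal.

Orders $1<m<\infty$ lie between these cases. The free region is then a cusp, which has density zero at its tip and whose direction may depend arbitrarily on the point.

We prove that, for two criteria and a calm objective, every finite order excludes Nikodym's paradox (Theorem 2). The paradox returns at the growth $\exp(-\log^5(1/t))$ (Theorem 4). Finite order is therefore the dividing line, up to a power of the logarithm. In higher dimensions our measure-zero result needs an additional hypothesis on the preferences.

We also determine, for any number $d$ of criteria, the largest Hausdorff dimension of the solution set when the preferences have a Lipschitz selection. The supremum is $m(d-\frac12)$, whereas for transitive, nowhere satiated preferences it is $m(d-1)$ (Theorems 3 and 5).

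The closest earlier results belong to harmonic analysis and incidence geometry.

- Córdoba's estimate [4] for the Nikodym maximal function loses $\sqrt{\log(1/\delta)}$ at a single distance from the base point, and this loss is necessary [10]. Lemma 2 shows that it disappears when one averages over all distances.
- Dąbrowski, Goering and Orponen [5] bound the dimension of planar sets accessible along an $s$-dimensional family of lines at each point. A cusp supplies only one direction, and for $s=0$ their bound is trivial.
- For finite planar configurations of points and lines separated at one scale, the exponent $3/2$ was found by Cohen, Pohoata and Zakharov [3] (upper bound) and by Pohoata [15] (lower bound, building on [11]). From [15] we take the idea of combining a positive sum of squares with the norm of an algebraic integer. Hausdorff dimension requires separation at all scales at once, which we obtain from a staggered arrangement of digits.

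Section 2 contains definitions and a reduction lemma. Section 3 treats the measure of the set of optimal values, and Section 4 the dimension of the solution set. Section 5 is devoted to welfare economics. Section 6 contains the two constructions that show sharpness.

## 2 Preliminaries

Throughout, $X$ is a separable normed space, $S\subset X$, and $F:X\rightrightarrows\mathbb R^d$ with $d\ge2$. We write $|E|$ for Lebesgue measure, $\dim E$ for Hausdorff dimension, $E(r)$ for the closed $r$-neighborhood of $E$, and $B(y,r)$ for an open ball. Standard facts about dimension can be found in [7]. The positive constants $c,C$ may change from line to line.

**Definition 1** A *preference mapping* is a mapping $P:\mathbb R^d\rightrightarrows\mathbb R^d$ with $y\notin P(y)$ for all $y$.

(a) It is *star-shaped* if $]y,z]\subset P(y)$ whenever $z\in P(y)$.

(b) It is *transitive* if $P(z)\subset P(y)$ whenever $z\in P(y)$.

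(c) It has an *$\alpha$-Hölder selection*, where $0<\alpha\le1$, if there is a locally $\alpha$-Hölder map $u$ on $\{y:P(y)\neq\emptyset\}$ with $y+u(y)\in P(y)$. For $\alpha=1$ we speak of a *Lipschitz selection*.

All preference mappings below are star-shaped. In particular, $y\in\operatorname{cl}P(y)$ whenever $P(y)\ne\emptyset$.

**Definition 2** Let $\bar x\in S$ and $\bar y\in F(\bar x)$, and let $m$ be a positive integer. The pair $(\bar x,\bar y)$ is a *strict local minimizer of order $m$* if $F(\bar x)\cap P(\bar y)=\emptyset$ and there are $c>0$ and a neighborhood $U$ of $\bar x$ such that
$$\operatorname{dist}(y,P(\bar y))\ge c\|x-\bar x\|^m\quad\text{for all }x\in S\cap U\setminus\{\bar x\},\ y\in F(x).\tag{1}$$
The minimizer is *nonsatiated* if $P(\bar y)\ne\emptyset$. We denote the set of nonsatiated strict local minimizers of order $m$ by $\mathcal M_m$.

This is [13, Def. 5], with its condition (5) written in terms of distances. If the right-hand side of (1) is replaced by $c\,\phi(\|x-\bar x\|)$, we speak of a *$\phi$-strict* local minimizer, as in [8]. Satiated points must be left out because they satisfy (1) trivially.

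**Definition 3** Let $0<\gamma\le1$. We say that $F$ is *$\gamma$-calm* at $(\bar x,\bar y)$ if there are $C>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
$$\|y-\bar y\|\le C\|x-\bar x\|^\gamma\quad\text{for all }x\in S\cap U,\ y\in F(x)\cap V.$$
We denote by $\mathcal V_{m,\gamma}$ the set of values $\bar y$ of those pairs $(\bar x,\bar y)\in\mathcal M_m$ at which $F$ is $\gamma$-calm.

This is a Hölder form of isolated calmness [6]. Single-valued locally Lipschitz mappings are $1$-calm everywhere.

**Lemma 1** *(a) The set $\mathcal M_m$ is a countable union of bounded sets $Z$, for each of which there is $c>0$ with*
$$\operatorname{dist}(y',P(y))\ge c\|x'-x\|^m\quad\text{for all }(x,y),(x',y')\in Z.\tag{2}$$

*(b) Put $p=m/\gamma$. The set $\mathcal V_{m,\gamma}$ is a countable union of bounded sets $E_0$ with the following property. For $y\in E_0$, $y+u\in P(y)$ and $0<t\le1$,*
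$$\operatorname{dist}(y+tu,\operatorname{cl}E_0)\ge\min\{t\|u\|/2,\ c(t\|u\|/2)^p\},\tag{3}$$
*where $c>0$ depends only on $E_0$.*

*Proof* For each $k\in\mathbb N$, consider the minimizers for which (1) holds with $c=1/k$ on the ball of radius $1/k$. By separability, they can be split into countably many sets of diameter less than $1/k$. This gives (a).

For (b), require also that calmness holds with $C=k$ on balls of radius $1/k$. On each resulting set we have $\|y'-y\|\le k\|x'-x\|^\gamma$. Hence (2) gives $\operatorname{dist}(y',P(y))\ge c\|y'-y\|^p$ on the corresponding set $E_0$ of values. By continuity, this remains true for $y'\in\operatorname{cl}E_0$.

Now $y+tu\in P(y)$, and each $y'$ is at distance at least $t\|u\|/2$ either from $y+tu$ or from $y$. This proves (3). □

## 3 The Measure of the Set of Optimal Values

Fix a nonnegative Schwartz function $\psi$ on $\mathbb R^2$ such that $\psi\ge1$ on the unit disc and $\hat\psi$ is supported in the unit disc. Put $\psi_\delta=\delta^{-2}\psi(\cdot/\delta)$. For $f\ge0$, define
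$$N_\delta f(y):=\sup_{\|v\|=1}\int_\delta^1(f*\psi_\delta)(y+tv)\,\frac{dt}{t}.$$

**Lemma 2** *For $0<\delta\le1/2$ and nonnegative $f\in L^2(\mathbb R^2)$, we have $\|N_\delta f\|_2\le C\log(1/\delta)\|f\|_2$.*

The factor $\log(1/\delta)$ is just the mass of $dt/t$, so the supremum over directions costs only a constant. We use an expansion in circular harmonics, a device familiar from singular integrals [2].

*Proof* Let $g=f*\psi_\delta$. Then $g\ge0$, $\|g\|_2\le C\|f\|_2$, and $\hat g$ is integrable and supported in $\{\|\xi\|\le1/\delta\}$.

The function $k(t)=(e^{-t}-e^{-t/\delta})/t$ is positive for $t>0$ and is at least $c/t$ on $[\delta,1]$. It therefore suffices to estimate $\sup_vT_vg$, where
$$T_vg(y):=\int_0^\infty k(t)g(y+tv)\,dt.$$
By Frullani's formula, $T_v$ has the Fourier multiplier
$$\log(\delta^{-1}-i\xi\cdot v)-\log(1-i\xi\cdot v).$$

Write $\xi=r(\cos\theta,\sin\theta)$ and $v=(\cos\omega,\sin\omega)$. For $a>0$, put $c_a=(a+\sqrt{a^2+r^2})/2$ and $q_a=r/(2c_a)\in[0,1[$. Then
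$$a-ir\cos\vartheta=c_a(1-iq_ae^{i\vartheta})(1-iq_ae^{-i\vartheta}).$$
All three factors have positive real part, so
$$\log(a-ir\cos\vartheta)=\log c_a-\sum_{n\ne0}\frac{(iq_a)^{|n|}}{|n|}e^{in\vartheta}.$$
Hence the multiplier of $T_v$ equals $\sum_{n\in\mathbb Z}e^{-in\omega}\mu_n(\xi)$, where
$$\mu_0=\log\frac{c_{1/\delta}}{c_1},\qquad \mu_n=\frac{i^{|n|}}{|n|}\big(q_1^{|n|}-q_{1/\delta}^{|n|}\big)e^{in\theta}\quad(n\ne0).$$
These functions do not depend on $v$.

We have $0\le\mu_0\le\log(1/\delta)$. For $r\le1/\delta$, we also have $0\le q_{1/\delta}\le q_1\le r/(1+r)\le(1+\delta)^{-1}$. Let $g_n$ be the function with Fourier transform $\mu_n\hat g$. Then $\sup_vT_vg\le\sum_n|g_n|$ pointwise, and Plancherel's theorem gives
$$\sum_n\|g_n\|_2\le\Big(\log\frac1\delta+2\sum_{n\ge1}\frac{(1+\delta)^{-n}}n\Big)\|g\|_2\le C\log\frac1\delta\,\|g\|_2.\qquad\square$$

For a measurable set $E\subset\mathbb R^2$, $p\ge1$ and $0<t<1$, put
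$$\Theta_p(y,v,t):=\sup_{t^p\le\rho\le t}\frac{|B(y+tv,\rho)\setminus E|}{|B(y+tv,\rho)|}.$$

**Theorem 1** *Let $E\subset\mathbb R^2$ be measurable. Then almost every $y\in E$ has the following property: for every $p\ge1$ and every unit vector $v$,*
$$\liminf_{t\to0^+}\Theta_p(y,v,t)=0.$$

The point is that the exceptional set does not depend on $v$.

*Proof* By inner regularity and monotonicity in $p$, we may assume that $E$ is compact and that $p$ is a fixed integer.

For $0<s<1/2$, let $\delta=s^{2p}$ and let $f_s$ be the indicator function of $E(2s)\setminus E$. Denote by $\mathsf M$ the Hardy–Littlewood maximal operator.

Take $y\in E$, $t\in[s^2,s]$ and $\rho\in[t^p,t]$. Then $\rho\ge\delta$ and $B(y+tv,\rho)\subset E(2s)$. For every $z\in B(y+tv,\delta)$ we have $B(y+tv,\rho)\subset B(z,2\rho)$, so $\Theta_p(y,v,t)\le4\mathsf Mf_s(z)$. Averaging over $z$ gives
$$\Theta_p(y,v,t)\le2\,(\mathsf Mf_s*\psi_\delta)(y+tv).$$
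Integrating against $dt/t$ over $[s^2,s]$, we obtain
$$\sup_{\|v\|=1}\ \inf_{s^2\le t\le s}\Theta_p(y,v,t)\le h_s(y):=\frac{2N_\delta(\mathsf Mf_s)(y)}{\log(1/s)}.$$

By Lemma 2 and the $L^2$ boundedness of $\mathsf M$,
$$\|h_s\|_2\le Cp\,|E(2s)\setminus E|^{1/2}.$$
The right-hand side tends to $0$ as $s\to0$, because $E$ is compact. Thus $h_{s_k}\to0$ almost everywhere along some sequence $s_k\to0$. □

*Remark 1* For $p>1$ and a unit vector $v$, consider the contingent set of order $p$,
$$\{w:\exists t_k\to0^+,\ \exists w_k\to w,\ y+t_kv+t_k^pw_k\in E\}.$$
The ball $B(y+tv+t^pw,\varepsilon t^p)$ occupies a fixed proportion of $B(y+tv,(1+\|w\|+\varepsilon)t^p)$. Hence, at almost every point of $E$, these sets equal $\mathbb R^2$ for all orders and all directions simultaneously.

**Theorem 2** *Let $P$ be a star-shaped preference mapping. Then $|\mathcal V_{m,\gamma}|=0$ in each of the following cases:*

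*(a) $d=2$;*

*(b) for each $y\in\mathcal V_{m,\gamma}$, the set $P(y)$ contains a nonempty relatively open subset of a hyperplane passing through $y$;*

*(c) $P$ has an $\alpha$-Hölder selection with $\alpha\ge1-\gamma/m$.*

Condition (b) holds, for instance, if the nonempty preferred sets are convex and of dimension at least $d-1$.

*Proof* Let $E_0$ be one of the sets from Lemma 1(b), and let $E=\operatorname{cl}E_0$. It suffices to show that $E_0$ is null.

Case (a) is contained in case (b), since a nonempty $P(y)$ contains an open segment issuing from $y$.

(b) Let $\Gamma$ be the Grassmannian of two-dimensional subspaces of $\mathbb R^d$, with its invariant probability measure. Let $W_k$ be the set of pairs $(y,H)\in E\times\Gamma$ for which there is a unit vector $v\in H$ with
$$\operatorname{dist}(y+tv,E)\ge t^k\quad\text{for all }t\in\,]0,1/k].$$
Each $W_k$ is compact. Put $W=\bigcup_kW_k$.

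Fix $H$ and a translate $\Pi$ of $H$. By Theorem 1 applied to $E\cap\Pi$, the set $\{y\in\Pi:(y,H)\in W\}$ has zero area. By Fubini's theorem, $W$ is null in $\mathbb R^d\times\Gamma$. Consequently, the section $W(y)\subset\Gamma$ is null for almost every $y$.

On the other hand, let $y\in E_0$. By (3), $W(y)$ contains every $H$ such that $y+H$ meets $P(y)$. Under (b), these subspaces include a nonempty open subset of $\Gamma$. Hence $E_0$ is null.

(c) Subdividing $E_0$, we may assume that on this set the selection $u$ is $\alpha$-Hölder, bounded, and bounded away from zero. Let $A$ be a large constant, let $t$ be small, and put $\delta=t^p$ with $p=m/\gamma$.

Choose a maximal $A\delta$-separated set $\{y_k\}\subset E_0$. It has at least $c|E|(A\delta)^{-d}$ points. Put $z_k=y_k+tu(y_k)$. For $k\ne l$,
$$\|z_k-z_l\|\ge\|y_k-y_l\|\big(1-CA^{\alpha-1}t^{1-p(1-\alpha)}\big)\ge A\delta/2.$$
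The last inequality uses $p(1-\alpha)\le1$. It holds for large $A$ if $\alpha<1$, and for small $t$ if $\alpha=1$.

By (3), the balls $B(z_k,c\delta)$ miss $E$. They are pairwise disjoint and lie in $E(Ct)$. Therefore $|E(Ct)\setminus E|\ge c|E|$, with $c$ independent of $t$. Letting $t\to0$ gives $|E|=0$. □

*Remark 2* Some hypothesis like calmness is necessary. If $X=\{0\}$ and $F(0)$ is Nikodym's set, then (1) is vacuous, and for suitable $P$ every point of $F(0)$ is an optimal value of every order.

## 4 The Dimension of the Solution Set

In this section, no assumption is made about $F$. Let $\Sigma_m:=\{x:(x,y)\in\mathcal M_m\text{ for some }y\}$.

**Theorem 3** *Let $P$ be a star-shaped preference mapping.*

*(a) If $P$ has an $\alpha$-Hölder selection, then $\dim\Sigma_m\le m\big(d-\frac{\alpha}{1+\alpha}\big)$.*

*(b) If $P$ is transitive, has nonempty values and has a Lipschitz selection, then $\dim\Sigma_m\le m(d-1)$.*

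*Proof* It suffices to consider one set $Z$ from Lemma 1(a). After subdivision, we may assume that its values lie in a small ball, and that on these values $u$ is Hölder, bounded, and bounded away from zero.

(a) Let $\delta$ be small and put $r=\delta^{1/(1+\alpha)}$. Cover the values by $O(r^{-d})$ balls of radius $r$, each centered at a value $y_0$. Cover each such ball by $O((r/\delta)^{d-1})$ cylinders of radius $\delta$ parallel to $u(y_0)$.

Suppose that $(x,y),(x',y')\in Z$ have their values in the same ball and the same cylinder. After exchanging the two pairs if necessary, we have $y'=y+su(y_0)+O(\delta)$ with $0\le s\le Cr$. Thus
$$y'=y+su(y)+O(\delta+r^{1+\alpha})=y+su(y)+O(\delta).$$
Since $y+su(y)\in\operatorname{cl}P(y)$, inequality (2) gives $\|x-x'\|\le C\delta^{1/m}$.

The projection of $Z$ to $X$ is therefore covered by $O(r^{-1}\delta^{1-d})$ sets of diameter $C\delta^{1/m}$. This proves (a).

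(b) Let $\Phi_t$ be the local flow of $u$. By star-shapedness and transitivity, all vertices after the first of an Euler polygon starting at $y$ belong to $P(y)$. Hence $\Phi_t(y)\in\operatorname{cl}P(y)$ for small $t\ge0$.

Take a hyperplane $H$ through the center of the small ball, transversal to $u$. Each value can be written as $y=\Phi_{s(y)}(\pi(y))$, with $\pi(y)\in H$ and $s(y)$ small. If $s(y)\le s(y')$, then $\Phi_{s(y')}(\pi(y))\in\operatorname{cl}P(y)$. By Gronwall's inequality, this point is within $C\|\pi(y)-\pi(y')\|$ of $y'$. Now (2) gives
$$\|x-x'\|^m\le C\|\pi(y)-\pi(y')\|.$$
So the projection of $Z$ is a $1/m$-Hölder image of a subset of $H$, and (b) follows. □

The bound (b) is attained. Take $P(y)=y+\,]0,\infty[\,e_1$, and let $F$ be a right inverse of a $1/m$-Hölder Peano map from a cube in $e_1^\perp$ onto $S=[0,1]^{m(d-1)}$. The sharpness of (a) is much less evident and is proved in Section 6.

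## 5 Applications to Welfare Economics

Consider the model of [13, Sect. 5] with $d$ goods and one consumer. The production sets $S_1,\dots,S_J$ and the resource set $W$ may now be arbitrary. The feasible set is $S=S_1\times\dots\times S_J\times W$, and the objective is
$$F(y_1,\dots,y_J,w)=w+y_1+\dots+y_J.$$
Example 5 of [13] is of this form, with $d=2$.

**Corollary 1** *Suppose that the consumer's preference mapping is star-shaped, and that either $d=2$ or it has a Lipschitz selection. Then the consumption bundles attained at nonsatiated strict local optima of finite order form a Lebesgue null set.*

*Proof* The map $F$ is linear, hence $1$-calm. Apply Theorem 2(a) or (c), and take the union over $m$. □

This smallness does not bring supporting prices with it. Take $J=1$, $W=\{0\}$, and let $S_1$ be the set $E$ from Theorem 5(b) below, with $\alpha=1$ and $\dim E>d-1$. Then every production plan is a strict optimum of order two.

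If a direction is missing from the contingent cone of $E$ at a point, then a truncated open cone around that direction misses $E$. Such points lie on countably many Lipschitz graphs. Outside a set of dimension at most $d-1$, the contingent cone is therefore the whole of $\mathbb R^d$, and no nonzero price maximizes profit even to first order.

At order one, by contrast, all optimal bundles lie on countably many Lipschitz hypersurfaces. Thus, for nonconvex production, passing from order one to order two changes the nature of a typical optimum.

## 6 Examples

In both constructions, $P(y)=y+\,]0,1]\,u(y)$, where $u$ is bounded and has first coordinate $1$. Such preferences are star-shaped and acyclic, and their values are bounded and convex.

### 6.1 Growth of infinite order

**Theorem 4** *Let $\phi(t)=\exp(-\log^5(1/t))$ and $\varepsilon>0$. There are a compact set $E\subset[0,1]^2$ with $|E|>1-\varepsilon$ and a preference mapping as above, with $u$ continuous, such that every pair $(y,y)$, $y\in E$, is a $\phi$-strict local minimizer of the identity over $E$.*

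The building block is a variant of the Besicovitch–Schoenberg family of lines; compare [10].

**Lemma 3** *For every large integer $n$, there are $K\le Cn^3\log n$ and affine functions $a_\sigma$, $\sigma\in\{0,1\}^K$, with slopes at most $2/n$ in absolute value, which have the following properties. Here $h=2^{-K}(1-2/n)$.*

*(i) The parallelograms $\Pi_\sigma=\{(t,s):0\le t\le1,\ a_\sigma(t)\le s\le a_\sigma(t)+h\}$ lie in $[0,1]^2$ and have disjoint interiors.*

*(ii) The set $D=\bigcup_\sigma\{(t,s):n/2\le t\le2n^2,\ |s-a_\sigma(t)|\le3\cdot2^{-K}\}$ has area at most $C/n$.*

*Proof* Put $\kappa=n^{-3}$ and $t_i=\max\{n/2,\ 2n^2(1+\kappa)^{1-i}\}$. Let $K_1$ be the first index with $t_{K_1}=n/2$, and let $K=K_1+\lceil\log_2(1/\kappa)\rceil$. Define
$$a_\sigma(t)=\sum_{i=1}^K\sigma_i2^{-i}(1-t/t_i).$$

For $t\in[0,1]$, the factors $1-t/t_i$ lie in $[1-2/n,1]$ and are nonincreasing in $i$. Hence $0\le a_\sigma(t)\le1-2^{-K}$, and distinct $\sigma$ give values at least $h$ apart. This proves (i).

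For $t\in[n/2,2n^2]$, choose $k\le K_1$ with $t_k\le t\le(1+\kappa)t_k$. Then
$$\sum_{i\ge k}2^{-i}|1-t/t_i|\le2^{-k}\sum_{l\ge0}2^{-l}\big((1+\kappa)^{l+1}-1\big)\le C\kappa2^{-k}.$$
Group the sequences $\sigma$ according to their first $k-1$ terms. The section of $D$ at $t$ then has length at most $2^{k-1}(C\kappa2^{-k}+6\cdot2^{-K})\le C\kappa$. Integration in $t$ proves (ii). □

*Proof of Theorem 4* Let $n_j=\lceil(j+j_0)^{5/4}\rceil$, where $j_0$ is large. We construct cells of level $j$. They are parallelograms with two vertical sides, horizontal extent $\ell_j$, height $w_j$, and disjoint interiors. The only cell of level $0$ is the unit square.

To pass from level $j-1$ to level $j$, write $n=n_j$ and take $K$, $h$, $\Pi_\sigma$, $D$ from Lemma 3.

1. Cut each cell by vertical lines into $n$ equal slabs, so that $\ell_j=\ell_{j-1}/n$.
2. Identify each slab affinely with $[0,1]^2$, preserving vertical lines and the orientation of both axes.
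3. Cut each $\Pi_\sigma$ into $n^3$ parallel strips of equal height. These are the new cells, and $w_j=w_{j-1}h/n^3$.

Let $U_j$ be the union of the cells of level $j$. Let $D_j$ be the union of the copies of $D$ attached to all the slabs. Then $|U_j|=(1-2/n_j)|U_{j-1}|$ and $|D_j|\le C/n_j$. For large $j_0$, the set $\bigcap_jU_j\setminus\bigcup_jD_j$ therefore has measure greater than $1-\varepsilon$. Choose a compact subset $E$ of it that avoids all cell boundaries and still has measure greater than $1-\varepsilon$.

The slope of a cell of level $j$ differs from that of its parent by at most $2w_{j-1}/\ell_{j-1}$, and these bounds decrease at least by a factor of two at each step. So the slopes of the cells containing $y\in E$ converge uniformly to a continuous function $v(y)$ with $|v|\le4$. Moreover, $v(y)$ differs from the slope at level $j$ by at most $4w_j/\ell_j$. Extend $v$ to a bounded continuous function on $\mathbb R^2$, and put $u=(1,v)$.

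Let $y\in E$ and $0<t\le1$. Choose $j\ge2$ with $\ell_{j-1}\le t\le\ell_{j-2}$, and write $n=n_j$. Then $n\ell_j\le t\le n^2\ell_j$.

Up to time $t$, the ray from $y$ deviates vertically from the direction of its level-$j$ cell by at most $4n^2w_j\le2^{-K}w_{j-1}$. In the coordinates of the slab containing $y$, the point $y+tu(y)$ thus becomes a point $(t',s')$ with
$$n\le t'\le n^2+1,\qquad |s'-a_\sigma(t')|\le2\cdot2^{-K}.$$
It follows that $B(y+tu(y),w_j/5)\subset D_j$, so this ball misses $E$.

Now $\log(1/w_j)\le C\sum_{i\le j}n_i^3\log n_i\le Cj^{4.8}$, while $\log(1/t)\ge(j-2)\log2$. Therefore
$$\operatorname{dist}(y+tu(y),E)\ge\exp\big(-C(1+\log(1/t))^{4.8}\big).\tag{4}$$

Finally, let $y'\in E$, let $r=\|y'-y\|>0$ be small, and let $z=y+tu(y)\in P(y)$. Either $\|y'-z\|\ge r/2$, or $t\ge r/10$ and (4) applies. In both cases $\|y'-z\|\ge\phi(r)$. □

### 6.2 Solution sets of maximal dimension

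**Theorem 5** *Let $d\ge2$, $m\ge1$, $1/(d-1)\le\alpha\le1$ and $\varepsilon>0$. There are a compact set $S\subset\mathbb R^{md}$, a continuous map $F:S\to\mathbb R^d$ and a preference mapping as above, with $u$ being $\alpha$-Hölder, such that:*

*(a) every pair $(x,F(x))$, $x\in S$, is a strict local minimizer of order $m$, and*
$$\dim S>m\Big(d-\frac{\alpha}{1+\alpha}\Big)-\varepsilon;$$

*(b) the set $E=F(S)$ satisfies $\dim E>d-\varepsilon$, and every pair $(y,y)$, $y\in E$, is a strict local minimizer of order $2$ of the identity over $E$.*

*If $m\ge2$, then $F$ is Lipschitz.*

*Proof* **Step 1: the construction.** Fix integers $L\ge\max\{m,2\}$ and $M\ge2$, and put $Q=L+3$. Let $\beta$ be the larger root of
$$T^2-(20QM+1)T+1=0,$$
and put $q=1/\beta$. Then $20QM<\beta<20QM+1$, and $\beta$ is a quadratic unit whose conjugate is $q$. The constants $c,C$ may depend on $L$ and $M$.

For $n\ge0$, put $b_n=\lfloor\alpha n\rfloor$, and let $i(n)\in\{1,\dots,d-1\}$ be congruent to $n$ modulo $d-1$. Since $\alpha(d-1)\ge1$, the numbers $b_n$ increase strictly along each class $\{n:i(n)=i\}$.

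A *code* consists of two families of digits from $\{0,\dots,M-1\}$:

- digits $\xi_{n,r}$, where $n\ge0$ and $0\le r<L$;
- digits $\zeta^i_w$, where $1\le i<d$ and $w\ge0$, with $\zeta^i_w=0$ unless $w\bmod Q\in\{0,\dots,L-2\}$.

Given a code, define
$$\tau_n=\sum_r\xi_{n,r}\,q^{nQ+r(Q+1)},\qquad \theta_n=\sum_r\xi_{n,r}\,q^{b_nQ+(L-1-r)(Q+1)},$$
$$\tau=\sum_n\tau_n,\qquad\theta^i=\sum_{i(n)=i}\theta_n,\qquad z^i=\sum_w\zeta^i_wq^w,$$
$$G^i=\sum_{i(j)=i}\theta_j\Big(\tau_j+2\sum_{k>j}\tau_k\Big).$$
The code determines the point $y=(\tau,z+G)\in\mathbb R^d$ and the direction $u=(1,2\theta)$.

Consider two codes, marking the second by primes and differences by $\Delta$. The exponents occurring in $\tau$ are distinct, and $M<\beta/20$. So if the digits $\xi$ first differ in block $n$, then
$$cq^{nQ}\le|\Delta\tau|\le Cq^{nQ},\qquad\|\Delta\theta\|\le Cq^{b_nQ},\qquad\|\Delta G\|\le Cq^{nQ}.\tag{5}$$
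Thus $G$ is a Lipschitz function of $\tau$, and $\theta$ is an $\alpha$-Hölder function of $\tau$. Extending $\theta$ to a bounded $\alpha$-Hölder function on $\mathbb R$ defines $u$, and hence $P$, on all of $\mathbb R^d$.

Put $R=\Delta z+\Delta G-2\theta\,\Delta\tau$. Since $\theta$ is bounded,
$$\operatorname{dist}(y',y+\mathbb Ru)\ge c\|R\|.\tag{6}$$
Direct expansion gives
$$R^i=\Delta z^i+\sum_{i(j)=i}\Big(\Delta\theta_j\,\tau_j'-\theta_j\,\Delta\tau_j+2\Delta\theta_j\sum_{k>j}\tau_k'-2\theta_j\sum_{k<j}\Delta\tau_k\Big).\tag{7}$$
If the digits $\xi$ first differ in block $n$, then every nonzero product in (7) involves only blocks $j,k\ge n$.

**Step 2: a lower bound for $R$.** Suppose that the digits $\xi$ first differ in block $n$. Put $i=i(n)$ and $w_n=(n+b_n)Q+(L-1)(Q+1)$. We claim that
$$|R^i|\ge\tfrac12q^{w_n+2}.\tag{8}$$

Expand (7) in digits, without carrying, as $R^i=q^{w_n}\sum_ec_eq^e$ with $c_e\in\mathbb Z$. The product of the digit with index $(j,r)$ from $\theta$ and the digit with index $(k,s)$ from $\tau$ contributes to the exponent
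$$e=hQ+g(Q+1),\qquad h=(b_j-b_n)+(k-n)\ge0,\quad g=s-r,\quad|g|\le Q-4.$$
Since $g\equiv e\pmod Q$, for $-1\le e\le3$ we must have $g=e$ and $h=-e$. Also, $w_n\equiv L-1\pmod Q$, so $\Delta z^i$ contributes nothing for $0\le e\le3$. This has three consequences.

- We have $c_1=c_2=c_3=0$.
- Only $j=k=n$ and $r=s$ contribute to $c_0$. Hence
$$c_0=\sum_r(\Delta\xi_{n,r}\,\xi'_{n,r}-\xi_{n,r}\,\Delta\xi_{n,r})=\sum_r(\Delta\xi_{n,r})^2\ge1.$$
- At most two pairs of blocks contribute to $c_{-1}$: the pair $(n,n+1)$ and a pair $(j,n)$ with $b_j=b_n+1$. By (7), each contributes at most $2M\sum_r|\Delta\xi_{n,r}|\le2Mc_0$ in absolute value. Including $\Delta z^i$, we get $|c_{-1}|\le5Mc_0$.

For general $e$, write $e_+=\max\{e,0\}$. There are at most two values of $g$. For each of them, there are at most $h+1\le e_+/Q+Q-2$ pairs $(j,k)$ and at most $L$ pairs $(r,s)$. Therefore
$$|c_e|\le4M^2(e_++Q^2)\le(1+e_+)\beta^2/100.$$

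The finite sum $A=\sum_{e\le0}c_eq^e$ belongs to $\mathbb Z[\beta]$, and its conjugate is $A^*=\sum_{e\le0}c_e\beta^e$. The estimates above give
$$|A^*-c_0|\le5Mc_0/\beta+1/50\le c_0/2.$$
Hence $0<A^*\le2LM^2\le\beta^2$. The product $AA^*$ is then a nonzero integer, so $|A|\ge\beta^{-2}$. On the other hand,
$$\sum_{e\ge4}|c_e|q^e\le\frac1{100}\sum_{e\ge4}(1+e)\beta^{2-e}\le\tfrac12\beta^{-2}.$$
This proves (8).

**Step 3: separation at all scales.** Assign to the digits $\xi_{n,r}$ the *level* $n+b_n$, and to $\zeta^i_w$ the level $\lfloor w/Q\rfloor$. Let $\lambda$ be the first level at which two distinct codes differ.

Let $n$ be the first block in which the digits $\xi$ differ, and $w$ the first position at which the digits $\zeta$ differ. Either may be infinite. In every coordinate, the products in (7) add up to $O(q^{(n+b_n)Q})$, while $\|\Delta z\|\ge q^w/2$.

If $q^w$ exceeds a large constant multiple of $q^{(n+b_n)Q}$, then $\|R\|\ge q^w/4$. Otherwise we use (8). In both cases $\|R\|\ge cq^{\lambda Q}$. Since $n\ge\lambda/2$ and $w\ge\lambda Q$, relations (5) and (6) yield
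$$\operatorname{dist}(y',P(y))\ge cq^{\lambda Q},\qquad\|y'-y\|\le Cq^{\lambda Q/2}.\tag{9}$$

Let $E$ be the compact set of all points $y$. By (9), each of them is a strict minimizer of order $2$ of the identity over $E$.

The map $(\tau,z)\mapsto(\tau,z+G)$ is bi-Lipschitz. Counting the free digits of $\tau$ and $z$, the mass distribution principle gives
$$\dim E=\frac{L+(d-1)(L-1)}{Q}\cdot\frac{\log M}{\log\beta}.\tag{10}$$

**Step 4: the decision space.** At each level, the digits can be chosen in at most $M^{dQ}$ ways. Label these choices injectively by points
$$g_\lambda\in\{0,\dots,\lceil M^{Q/m}\rceil-1\}^{md}.$$
Put $\kappa=q^{Q/m}$, and associate with a code the point $x=\sum_\lambda\kappa^\lambda g_\lambda\in\mathbb R^{md}$. Let $S$ be the compact set of these points.

Since $M^{Q/m}\kappa\le1/20$, two codes that first differ at level $\lambda$ satisfy
$$cq^{\lambda Q}\le\|x'-x\|^m\le Cq^{\lambda Q}.$$
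Define $F(x)=y$. By (9), inequality (1) holds at every point of $S$. The map $F$ is continuous, and it is Lipschitz if $m\ge2$.

The levels $n+b_n$ have density $1/(1+\alpha)$. The mass distribution principle therefore gives
$$\dim S=\frac mQ\Big((d-1)(L-1)+\frac L{1+\alpha}\Big)\frac{\log M}{\log\beta}.\tag{11}$$
As $M\to\infty$ and then $L\to\infty$, the quantities (10) and (11) tend to $d$ and to $m(d-\frac{\alpha}{1+\alpha})$, respectively. This completes the proof. □

**Discussion** Theorems 4 and 5 show that Theorem 2 is close to optimal in two ways. Finite order cannot be relaxed to the growth $\exp(-\log^5(1/t))$. Nor can measure zero be improved to a uniform bound on the dimension below $d$, even for order two and Lipschitz preferences.

With $\alpha=1$, Theorems 3 and 5 also measure the effect of giving up transitivity. The supremum of the dimension of the solution set increases by exactly $m/2$, and acyclic preferences already approach the larger value.

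## 7 Conclusions

For two criteria and a calm objective, strictness of any finite order makes the nonsatiated optimal values a null set, whatever the star-shaped preferences. For any number of criteria, we have found the sharp bound on the dimension of the solution set when the preferences have an $\alpha$-Hölder selection with $1/(d-1)\le\alpha\le1$. The following questions are not settled here.

1. Does Theorem 2 hold for $d\ge3$ without hypotheses (b) and (c)? Our proof of Lemma 2 is strictly planar.
2. Where exactly, between $\exp(-m\log(1/t))$ and $\exp(-\log^5(1/t))$, do optimal sets of positive area first appear?
3. Is Theorem 3(a) sharp for $\alpha<1/(d-1)$?

## References

1. Bao, T.Q., Mordukhovich, B.S.: Set-valued optimization in welfare economics. Adv. Math. Econ. **13**, 113–153 (2010)
2. Calderón, A.P., Zygmund, A.: On singular integrals. Amer. J. Math. **78**, 289–309 (1956)
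3. Cohen, A., Pohoata, C., Zakharov, D.: Lower bounds for incidences. arXiv:2409.07658 (2024)
4. Córdoba, A.: The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math. **99**, 1–22 (1977)
5. Dąbrowski, D., Goering, M., Orponen, T.: On the dimension of $s$-Nikodým sets. arXiv:2407.00306 (2024)
6. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)
7. Falconer, K.: Fractal Geometry, 3rd edn. Wiley, Chichester (2014)
8. Flores-Bazán, F., Jiménez, B.: Strict efficiency in set-valued optimization. SIAM J. Control Optim. **48**, 881–908 (2009)
9. Gale, D., Mas-Colell, A.: On the role of complete, transitive preferences in equilibrium theory. In: Schwödiauer, G. (ed.) Equilibrium and Disequilibrium in Economic Theory, pp. 7–14. Reidel, Dordrecht (1977)
10. Keich, U.: On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. Bull. London Math. Soc. **31**, 213–221 (1999)
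11. Hunter, Z., Pohoata, C., Verstraete, J., Zhang, S.: Large point-line matchings and small Nikodym sets. arXiv:2601.19879 (2026)
12. Khan, A.A., Tammer, C., Zălinescu, C.: Set-Valued Optimization. An Introduction with Applications. Springer, Berlin (2015)
13. Michalak, A., Studniarski, M.: Higher-order optimality conditions in set-valued optimization with respect to general preference mappings. Set-Valued Var. Anal. **30**, 975–993 (2022)
14. Nikodym, O.: Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. Fund. Math. **10**, 116–168 (1927)
15. Pohoata, C.: The sharp exponent for the minimal distance problem. arXiv:2607.20422 (2026)
16. Saks, S.: Theory of the Integral, 2nd edn. Monografie Matematyczne, Warsaw–Lwów (1937)
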